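# The Core of Participatory Budgeting Beyond Homogeneous Utilities: A Quadratic Threshold for Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In participatory budgeting with divisible projects, Fain, Goel, and Munagala showed that proportional fairness yields a core allocation when utilities are concave and homogeneous of degree one. They also showed that quadratic voting elicits enough information to compute it. We determine, up to a constant in the error term, how far these results extend beyond homogeneity.

For non-negative, non-decreasing, concave utilities whose elasticity of scale lies in $[1-\delta,1]$, the best multiplicative approximation to the core that polynomially many value and gradient queries can achieve is $1+\Theta(\delta^2)$. Our main result is the lower bound. For an absolute constant $c>0$, finding a $(1+c\delta^2)$-core allocation of $k$ projects can require $2^{\Omega(\delta^2k)}$ queries, even with randomization. No complexity assumption is needed.

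In the other direction, averaging the iterates of a quadratic voting procedure achieves a factor of at most $1+\delta^2/3+\epsilon$ with high probability, using $O(\epsilon^{-3}k\log k)$ votes. With no restriction on elasticity, a second algorithm achieves $(1+\sqrt2)/2+\epsilon\approx1.21$ with polynomially many queries. The best previous factor was $e/(e-1)\approx1.58$.

## 1 Introduction

Participatory budgeting lets the residents of a city decide how public money is divided among projects. A funded project serves many residents at once, so fairness is naturally a question about groups: each group should do as well as it could with its own share of the money. Fain, Goel, and Munagala [4] formalized this requirement by the core.

For homogeneous utilities, they showed that the *proportionally fair* allocation, which maximizes the product of utilities, lies in the core. They also showed how to approach it by asking one sampled voter at a time for her preferred direction of change. Homogeneity means that doubling the funding of every project doubles every voter's utility. This paper asks what can still be computed when returns to scale diminish.

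**Model of Fairness:** There are $n$ voters, $k$ divisible projects, and a budget $B$. An allocation $x\in\mathbb R^k_{\ge0}$ has cost $\sum_jx_j$, and is *feasible* if its cost is at most $B$. Throughout the paper, each utility function $U_i:\mathbb R^k_{\ge0}\to\mathbb R_{\ge0}$ is continuous, non-decreasing, and concave.

**Definition 1.1.** A feasible allocation $x$ is in the **$\alpha$-core** if there is no non-empty set $S$ of voters and allocation $y$ of cost at most $|S|B/n$ with $U_i(y)>\alpha U_i(x)$ for all $i\in S$.

**A Clarifying Example:** A small departure from homogeneity hurts proportional fairness to first order. Let $B=n\ge2$, $\delta\in(0,1)$, and $s=n(1-\delta)/(n-\delta)$. Voter 1 has utility $\min\{x_1,\ \delta s+(1-\delta)x_1\}$, and everyone else has utility $x_2$. Since $(1-\delta)/s=(n-1)/(n-s)$, proportional fairness sets $x_1=s$. By spending her own unit of budget, voter 1 improves by the factor $1+\delta-\delta/n$.

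**High-level goals:** Sections 2, 3, and 4 take up the following questions in turn.

- Can quadratic voting do better than proportional fairness when utilities are not homogeneous?
- How much error is unavoidable for any algorithm that learns utilities by querying them?
- What factor is achievable with no assumption on returns to scale?

### 1.1 Utility Functions

Let $x$ have all coordinates positive, and let $g$ be a supergradient of $U$ at $x$. Then $g\ge0$ and $g\cdot x\le U(x)$. The ratio $g\cdot x/U(x)$ is the *elasticity of scale*.

**Definition 1.2.** For $\delta\in[0,1]$, a utility function $U$ is **$\delta$-homogeneous** if $g\cdot x\ge(1-\delta)U(x)$ for all such $x$ and $g$.

The case $\delta=0$ is homogeneity of degree one, and $\delta=1$ imposes no restriction. For example, $U_i(x)=\sum_ju_{ij}x_j^{\beta_{ij}}$ with $u_{ij}\ge0$ is $\delta$-homogeneous if all exponents lie in $[1-\delta,1]$. We do not assume separability.

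### 1.2 Queries and Votes

A **query** names any $x\in\mathbb R^k_{\ge0}$, feasible or not. For every voter $i$, it returns $U_i(x)$ and the supergradients of $U_i$ at $x$. Our algorithms use only one supergradient per voter.

A **vote** is weaker: a single voter reports the direction of a single supergradient. For differentiable utilities, this is what quadratic voting elicits in [4], where the voter picks her favorite point in a vanishingly small Euclidean ball around $x$.

### 1.3 Our Results

Our main result is Theorem 3.1. For every $\delta\in(0,1]$ and all large $d$, we construct $\delta$-homogeneous instances with $O(d/\delta)$ voters and $O(d/\delta^2)$ projects on which finding a $(1+c\delta^2)$-core allocation takes $2^{\Omega(d)}$ queries. Here $c>0$ is a small absolute constant. Thus the approximation scheme for homogeneous utilities does not extend to any fixed $\delta>0$.

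Theorem 2.3 shows that the order $\delta^2$ is right. With high probability, $O(\epsilon^{-3}k\log k)$ votes from randomly sampled voters yield the factor $\alpha(\delta)+O(\epsilon)$, where

$$
\alpha(\delta)=\begin{cases}\dfrac{(1+\sqrt{1-\delta})^2}{4\sqrt{1-\delta}}&\delta\le3/4,\\[3mm]\dfrac{4\delta^2}{4\delta-1}&\delta\ge3/4.\end{cases}
$$

We have $\alpha(\delta)\le1+\delta^2/3$ and $\alpha(\delta)=1+\delta^2/16+O(\delta^3)$. For instance, $\alpha(1/2)<1.031$, while proportional fairness can lose a factor of nearly $1.5$ on the same class. The procedure does not need to know $\delta$.

For unrestricted concave utilities, this gives $\alpha(1)=4/3$. Theorem 4.1 lowers the factor to $(1+\sqrt2)/2+O(\epsilon)$ with a deterministic algorithm that makes polynomially many queries.

### 1.4 Related Work

Foley [5] proved that Lindahl equilibria exist and lie in the core. Convex programs compute them for homogeneous utilities [4, 15], for scalar separable non-satiating utilities [4], and for linear utilities with funding caps [9]. The last of these also gives approximate core allocations for separable piecewise-linear concave utilities. Our hard instances are not separable. Local voting in continuous spaces is studied further in [7].

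For general concave utilities, proportional fairness gives a 2-core allocation [10]; see [6] for a private goods analogue. The closest work to ours is by Pyne and Verma [12]. They achieve the factor $e/(e-1)$ by repeated Nash bargaining. They also show that some constant factor is PPAD-hard under the PCP-for-PPAD conjecture, a proof of which they report has been announced. Both of our algorithms improve their factor. Their hardness result concerns explicitly given utilities, so it is formally incomparable with ours. Our bound is unconditional and exponential, holds arbitrarily close to homogeneity, and has the optimal dependence on $\delta$ in the approximation factor.

The lower bound builds on three known ideas.

- Hiding a path in a fixed point problem is due to Hirsch, Papadimitriou, and Vavasis [8]. Rubinstein [13] made it robust in the Euclidean norm using error-correcting codes.
- Income effects can generate essentially arbitrary excess demand [2]. This underlies the lower bound for price adjustment in [11].
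- Replicating traders forces core allocations toward market equilibria [3].

Our task is to combine these with public goods and concave, nearly homogeneous utilities, while losing no factor that depends on the dimension. Our algorithms use multiplicative weights [1]. In Section 4, the idea of averaging a voter's demand over a range of incomes comes from the ordinal Lindahl equilibrium of Song and Nguyen [14].

### 1.5 Roadmap

Section 2 analyzes quadratic voting, Section 3 proves the lower bound, and Section 4 gives the algorithm for unrestricted concave utilities. Appendix A constructs the fixed point problem used in Section 3.

## 2 Nearly Homogeneous Utilities: Elicitation and Approximation

In this section we choose units so that $B=1$. Let $x>0$ have cost 1, and let $g$ be the supergradient whose direction voter $i$ would report at $x$. Define her price vector
$$p_i(x)=\frac{g}{g\cdot x},$$
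and take $p_i(x)$ to be the all-ones vector if $g=0$. Then $p_i(x)\cdot x=1$ and $0\le p_{ij}(x)\le1/x_j$.

These are the normalized gradients that characterize the Lindahl equilibrium in [4]. For homogeneous utilities, their sum is a gradient of $\sum_i\log U_i$. In general it need not be the gradient of any function, so our analysis does not rely on convergence.

### 2.1 Prices and Utilities

We bound the price of a deviation from below by an affine function of the voter's current utility. An affine bound is preserved under averaging.

Let $\rho=1-\delta$. Put $a=(1+\sqrt\rho)/(2\sqrt\rho)$ if $\delta\le3/4$, and $a=2\delta$ otherwise. Then $a\ge1$ and $\alpha(\delta)=a^2/(2a-1)$.

**Lemma 2.1.** If $U_i$ is $\delta$-homogeneous and $U_i(y)>0$, then
$$p_i(x)\cdot y\ \ge\ 2a-a^2\,\frac{U_i(x)}{U_i(y)}.$$

*Proof.* Let $v=U_i(x)/U_i(y)$, which is positive since $x>0$. If $g=0$, then $\delta=1$, $a=2$, and $v\ge1$, so the right side is at most $0$.

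Otherwise let $\kappa=g\cdot x/U_i(x)\in[\rho,1]$. The inequality $U_i(y)\le U_i(x)+g\cdot(y-x)$ gives
$$p_i(x)\cdot y\ge1+\frac{1/v-1}{\kappa}.$$
If $v\le1$, this is at least $1/v$, and $1/v\ge2a-a^2v$ by the AM–GM inequality.

Suppose $v>1$. If $\delta=1$, then $2a-a^2v<0$ and we are done. If $\delta<1$, the displayed bound gives $p_i(x)\cdot y\ge(1-\delta v)/(\rho v)$, and there are two cases.

- For $\delta\le3/4$, the claim follows from $\frac1{\rho v}+a^2v\ge\frac{2a}{\sqrt\rho}=2a+\frac\delta\rho$.
- For $\delta>3/4$, we have $2a-a^2v=4\delta(1-\delta v)$, so we may assume $v\le1/\delta$. Then $1/(\rho v)\ge4\delta$, and the claim follows. ∎

### 2.2 Averaged Quadratic Voting

We use a standard form of multiplicative weights. Let $\epsilon\in(0,1/2]$, and let $u_1,\dots,u_T\in[0,G]^k$ be adaptively chosen gain vectors. In round $t$, let $\pi_t$ be the probability vector with $\pi_{tj}\propto\exp\big(\frac\epsilon G\sum_{s<t}u_{sj}\big)$, and play
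$$x_t=(1-\epsilon)\pi_t+\tfrac\epsilon k\mathbf 1.\tag{1}$$

**Lemma 2.2.** For every $j$, we have $\sum_tu_{tj}\le(1+4\epsilon)\sum_tu_t\cdot x_t+(G\ln k)/\epsilon$.

*Proof.* For $\lambda\in[0,1]$ we have $e^{\epsilon\lambda}\le1+\epsilon(1+\epsilon)\lambda$. The logarithm of the total weight therefore starts at $\ln k$ and grows by at most $\epsilon(1+\epsilon)\,u_t\cdot\pi_t/G$ in round $t$. At the end it is at least $\frac\epsilon G\sum_tu_{tj}$. Now use $\pi_t\le x_t/(1-\epsilon)$. ∎

*Averaged quadratic voting* runs (1) with $G=k/\epsilon$. In round $t$, it draws a voter $i_t$ uniformly and independently, collects her vote at $x_t$, and sets $u_t=p_{i_t}(x_t)$. It outputs $\bar x=\frac1T\sum_tx_t$.

**Theorem 2.3.** Let all utilities be $\delta$-homogeneous, let $\epsilon\in(0,1/10)$ and $\beta\in(0,1)$, and let $T\ge\epsilon^{-3}k\ln(k/\beta)$. With probability at least $1-\beta$, the allocation $\bar x$ is in the $\frac{\alpha(\delta)}{1-10\epsilon}$-core.

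*Proof.* Since $u_t\cdot x_t=1$, Lemma 2.2 gives $\frac1T\sum_tu_{tj}\le1+5\epsilon$ for all $j$.

The conditional mean of $u_t$ given the past is $\bar u_t=\frac1n\sum_ip_i(x_t)$. Since $u_{tj}\in[0,G]$, the process
$$\exp\Big(\tfrac1G\sum_{s\le t}\big[(1-e^{-\epsilon})\bar u_{sj}-\epsilon u_{sj}\big]\Big)$$
is a supermartingale. By Markov's inequality and a union bound, with probability at least $1-\beta$ every $j$ satisfies
$$\frac1T\sum_t\bar u_{tj}\le\frac{\epsilon}{1-e^{-\epsilon}}\Big(1+5\epsilon+\frac{G\ln(k/\beta)}{\epsilon T}\Big)\le(1+\epsilon)(1+6\epsilon)\le1+10\epsilon.$$

Assume this event, and let $\bar p_i=\frac1T\sum_tp_i(x_t)$. If $y$ costs at most $|S|/n$, then $\sum_{i\in S}\bar p_i\cdot y\le(1+10\epsilon)|S|$. So some $i\in S$ has $\bar p_i\cdot y\le1+10\epsilon$. If $U_i(y)=0$, this voter does not gain from $y$. Otherwise, concavity and Lemma 2.1 give
$$U_i(\bar x)\ge\frac1T\sum_tU_i(x_t)\ge\frac{2a-1-10\epsilon}{a^2}\,U_i(y)\ge\frac{1-10\epsilon}{\alpha(\delta)}\,U_i(y).\qquad∎$$

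## 3 Nearly Homogeneous Utilities: Construction and Lower Bound

**Theorem 3.1.** There are absolute constants $c,d_0>0$ with the following property. For every $\delta\in(0,1]$ and integer $d\ge d_0$, there is a distribution over instances with $\delta$-homogeneous utilities, $n=O(d/\delta)$ voters, and $k=O(d/\delta^2)$ projects. On this distribution, any randomized algorithm making at most $2^{cd}$ queries outputs a $(1+c\delta^2)$-core allocation with probability at most $2^{-cd}$.

Cloning every voter the same number of times can only shrink the approximate core. The bound therefore also holds when $n\gg k$.

For vectors in $\mathbb R^d$, we use the normalized inner product $\langle u,v\rangle=\frac1d\sum_ju_jv_j$ and its norm $\|\cdot\|$. Let $Q=[-1,1]^d$ and $r=10^{-3}$. We reduce from the following fixed point problem, whose hardness is proved in Appendix A.

**Lemma 3.2.** There are absolute constants $L,c_0>0$ such that, for all large $d$, some distribution over maps $f:Q\to Q$ has these properties.

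1. $\|f(\zeta)-f(\zeta')\|_\infty\le L\|\zeta-\zeta'\|$ for all $\zeta,\zeta'\in Q$.
2. Suppose an algorithm adaptively names at most $2^{c_0d}$ points of $Q$, and each time is shown $f$ on the ball of radius $r$ around that point. Then it finds $\zeta$ with $\|f(\zeta)-\zeta\|\le r$ with probability at most $2^{-c_0d}$.

### 3.1 The Instance

Fix such a map $f$. Let $\gamma>0$ be a sufficiently small absolute constant, and set
$$\eta=\gamma^{3/2},\qquad h=\eta\delta,\qquad m=\lceil1/(\eta h)\rceil,\qquad\epsilon=\eta^2h^2=\gamma^6\delta^2.$$
In Sections 3.1 and 3.2, the constants hidden in $O(\cdot)$ depend only on $L$. In particular, they do not depend on $\gamma$.

**Voters and projects.** There are $d$ districts, indexed by $j$. Each has $m$ *buyers* and $m$ *sellers*. The budget is $B=n=2dm$. Every voter $i$ has a private project with funding $x_i$. Every buyer $b$ and seller $s$ in the same district have a joint project with funding $x_{bs}$. Thus $k=n+dm^2$.

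Let $t_i$ be the total funding of the joint projects involving $i$, and let $w_i=x_i+t_i/2$. Then $t_i\le2w_i$, and the cost of $x$ is $\sum_iw_i$. Let $T_j$ be the total joint funding in district $j$. We measure these quantities on the scale $h$:
$$\mu_i=\frac{w_i-1}h,\qquad\tau_i=\frac{t_i-1}h,\qquad z_j=\frac{T_j/m-1}h.$$
Note that $z_j$ is the average of $\tau_i$ over the buyers of district $j$, and also over its sellers.

Let $H(u)=\max_{|\lambda|\le1}(\lambda u-\lambda^2/2)$. Its derivative $H'(u)$ is the point of $[-1,1]$ nearest to $u$. It satisfies $|u|-\frac12\le H(u)\le|u|$ and
$$0\le H(u')-H(u)-H'(u)(u'-u)\le\min\{(u'-u)^2/2,\ 2|u'-u|\}.\tag{2}$$
Define $q=q(x)\in Q$ by $q_j=H'(z_j)$. This is the point that we will decode from an allocation.

**Utilities.** For $\Delta\in\mathbb R$ and $z\in\mathbb R^d$, let
$$P_j(\Delta,z)=\max_{\zeta\in Q}\Big\{3\gamma\,|\Delta-\gamma f_j(\zeta)|+\eta\big(2\langle z,\zeta-\mathbf 1\rangle-\|\zeta\|^2\big)\Big\}.$$
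A seller $s$ and a buyer $b$ in district $j$ have losses
$$\Lambda_s=H(\tau_s),\qquad\Lambda_b=H(\tau_b+2\mu_b)+P_j\big(\tau_b+(1-\gamma)\mu_b,\ z\big).$$
The utility of voter $i$ is
$$U_i=\min\{V_i,\ (1+27h)w_i\},\qquad\text{where}\quad V_i=w_i+5h-h^2\Lambda_i.$$

Informally, joint funding is a commodity that sellers supply to buyers at price $hq_j$. Sellers want to supply $\tau=q_j$. A buyer who pays this price has $\mu_b\approx-q_j$, which puts the kink of her utility at $\tau\approx(1-\gamma)q_j+\gamma f_j(q)$. Supply meets demand when $q_j\approx f_j(q)$. The kink has strength $\gamma$, while the effect of one district on utilities elsewhere has strength only $\eta\ll\gamma$.

**Lemma 3.3.** Each $U_i$ is a $\delta$-homogeneous utility function. At any feasible allocation with $w_i\ge1/2$, we have $U_i=V_i$.

*Proof.* Expand $H$, the absolute value, and the maximum over $\zeta$. This writes $V_i$ as the minimum of a compact family of affine functions of $(w_i,t_i,T_1,\dots,T_d)$. In each of them:

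- the coefficient of $w_i$ is in $[1-3h,1+3h]$;
- the coefficient of $t_i$ is in $[-2h,2h]$;
- the coefficient of each $T_l$ is in $[0,8\eta h/n]$;
- the constant term is within $(3+O(\gamma))h$ of $5h$, and so lies in $[h,9h]$.

Every project has a non-negative coefficient, because $(1-3h)/2>2h$. Hence $U_i$ is continuous, non-negative, non-decreasing, and concave. Since $t_i\le2w_i$,
$$V_i\ge(1-7h)w_i+h.\tag{3}$$
At feasible allocations we also have $V_i\le(1+7h)w_i+10h$, which proves the second claim.

If $U_i=V_i$ at some allocation, then (3) forces $w_i\ge1/34$ and $U_i\ge1/34$. The other branch of the minimum has constant term $0$. So every affine piece that is active at $x$ has constant term at most $306h\,U_i(x)\le\delta U_i(x)$. At $x>0$, every supergradient is a convex combination of gradients of active pieces. This proves $\delta$-homogeneity. ∎

The next lemma shows that $P_j$ reads $f$ only near $q$.

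**Lemma 3.4.** Every maximizer in the definition of $P_j(\Delta,z)$ satisfies $\|\zeta-q\|\le3L\sqrt\gamma$. Moreover, there is a function $\Psi$ of $z$ alone such that
$$0\le P_j(\Delta,z)-3\gamma|\Delta-\gamma f_j(q)|-\Psi(z)\le\tfrac94L^2\gamma^{5/2}.$$

*Proof.* Let $\Psi(z)$ be the second term of the maximand at $\zeta=q$. Since $q$ is the projection of $z$ onto $Q$, we have $\langle z-q,\zeta-q\rangle\le0$. Moving from $q$ to a point $\zeta$ at distance $u$ therefore lowers the second term by at least $\eta u^2$. It raises the first term by at most $3\gamma^2Lu$. The net bound $3\gamma^2Lu-\eta u^2$ is negative for $u>3L\sqrt\gamma$, and its maximum is $\frac94L^2\gamma^{5/2}$. ∎

### 3.2 From the Core to a Fixed Point

Fix $x$ in the $(1+\epsilon)$-core. We may assume $\sum_iw_i=n$. Indeed, putting unspent money into a private project preserves both $q$ and membership in the approximate core.

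By (3), a voter can obtain utility at least $1-6h$ from her private project alone. Since $U_i\le(1+27h)w_i$, every voter has $w_i\ge1-O(h)$, and so $U_i(x)=V_i(x)$. Since $\sum_i\mu_i=0$ and each $\mu_i\ge-O(1)$,
$$\sum_i|\mu_i|=O(n).\tag{4}$$

We now describe the deviations that we use. A **proposal** consists of a coalition $S$ and numbers $t_i'\in[0,\max\{t_i,3/2\}]$ for $i\in S$. In each district $j$, the buyers in $S$ and the sellers in $S$ must have the same total $T'_j$. Let $z'_j=(T'_j/m-1)/h$.

Regard $V_i$ as a function of independent arguments $(w,t,z)$, and define $w_i'$ by
$$V_i(w_i',t_i',z)=V_i(w_i,t_i,z).$$
Thus $w_i'$ keeps voter $i$ indifferent if we ignore the change in $z$. The **surplus** of the proposal is $\sum_{i\in S}(1-w'_i)$.

If $\Lambda_i'$ denotes the loss at $(w_i,t_i',z)$, then
$$w_i-w_i'=h^2(\Lambda_i-\Lambda_i')/\theta_i\quad\text{for some }\theta_i\in[1-3h,1+3h].\tag{5}$$
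For sellers, $\theta_i=1$.

**Lemma 3.5.** Every proposal has surplus at most $8n(\epsilon+\eta h^2D)$, where $D=\frac1d\sum_j|z_j'-z_j|$.

*Proof.* We first check that $w_i'\ge\max\{1/2,\ t_i'/2\}$. The coefficient bounds give $|w_i'-w_i|\le3h|t_i'-t_i|$.

- If $t_i'\le t_i$, then $w_i'-t_i'/2\ge w_i-t_i/2\ge0$ and $w_i'\ge(1-6h)w_i\ge1/2$.
- If $t_i'>t_i$, then $t_i'\le3/2$ and $w_i'\ge1-O(h)\ge3/4$.

Let $w_i''=w_i'+4\epsilon U_i(x)+8\eta h^2D$. Define $y$ on the projects of $S$ by $y_i=w_i''-t_i'/2$ and $y_{bs}=t_b't_s'/T_j'$, with $y_{bs}=0$ if $T_j'=0$. All other projects get nothing. This allocation realizes $(w_i'',t_i',z')$ for each $i\in S$, and costs $\sum_{i\in S}w_i''$.

Replacing $z$ by $z'$ changes $V_i$ by at most $4\eta h^2D$, and the slope of $V_i$ in $w$ is at least $1/2$. Hence $V_i(y)\ge(1+2\epsilon)U_i(x)$ for all $i\in S$.

Now $\sum_iU_i(x)\le2n$. If the surplus exceeded the stated bound, $y$ would therefore cost less than $|S|$. Lemma 3.3 would give $U_i(y)=V_i(y)$ for $i\in S$, and $S$ would block $x$. ∎

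We apply this lemma in three steps. The first bounds the amount of trade.

**Lemma 3.6.** $\sum_i|\tau_i|=O(n)$.

*Proof.* Let $A=\frac1n\sum_i|\tau_i|$. Take $S$ to be all voters and $t_i'=1$, so that $D\le A$. Every voter has
$$\Lambda_i-\Lambda_i'\ge(1-3\gamma)|\tau_i|-4|\mu_i|-\tfrac12.$$
By (4) and (5), the surplus $\sum_i(w_i-w_i')$ is at least $nh^2(A/2-O(1))$. Lemma 3.5 gives $A/2-O(1)\le8\eta^2+8\eta A$, so $A=O(1)$. ∎

Call district $j$ **regular** if $T_j/m\le5/4$, or equivalently $z_j\le1/(4h)$. By Lemma 3.6, only an $O(h)$ fraction of the districts are irregular.

For a buyer $b$ in district $j$, let $\nu_b=\mu_b+q_j$. The second step shows that buyers pay approximately the market price.

**Lemma 3.7.** The sum of $|\nu_b|$ over the buyers of regular districts is $O(\eta n)$.

*Proof.* Define the *excess* of a voter in district $j$ by
$$e_b=w_b-1+hq_jt_b\quad\text{for buyers},\qquad e_s=w_s-1-hq_jt_s\quad\text{for sellers}.$$
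Within each district, $\sum e_i=\sum(w_i-1)$. We write $\sum_{\rm reg}$ for a sum over the voters of regular districts.

First let $S$ consist of the regular districts, with $t_i'=t_i$. The surplus is $-\sum_{\rm reg}e_i$. In an irregular district, $|z_j'-z_j|=z_j+1/h\le5z_j$, so $D=O(1)$ by Lemma 3.6. Lemma 3.5 gives
$$\sum\nolimits_{\rm reg}e_i\ge-O(\eta h^2n).\tag{6}$$

Next let $J$ be the set of regular districts whose largest excess $E_j$ is positive. In each $j\in J$, expel one voter $i$ with excess $E_j$. The remaining buyers keep their $t_b$. The set $R$ of remaining sellers shares the buyers' total equally, each receiving $t'=1+h\tau'$. This is allowed because $t'\le T_j/(m-1)\le3/2$. All other districts join the coalition unchanged.

Since $\sum_i(1-w_i)=0$, the surplus is the sum over $j\in J$ of
$$\Sigma_j=w_i-1+h^2\sum_{s\in R}\big(H(\tau_s)-H(\tau')\big).$$
The quantity $h\sum_{s\in R}(\tau_s-\tau')$ equals $t_i$ if $i$ is a buyer, and $-t_i$ if $i$ is a seller. Applying both sides of (2) at $u=z_j$, we obtain
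$$\Sigma_j\ge E_j-h^2m\min\{(\tau'-z_j)^2/2,\ 2|\tau'-z_j|\}.$$
We bound the last term in three cases.

- If $i$ is a seller, then $|\tau'-z_j|=\frac{T_j}{m(m-1)h}\le\frac3{2mh}$, so the term is at most $2/m$.
- If $i$ is a buyer, then $|\tau'-z_j|=t_i/(mh)$. For $t_i\le4$, the term is at most $8/m$.
- If $i$ is a buyer with $t_i>4$, then $E_j\ge t_i/2-1-ht_i\ge t_i/5$. The term is at most $2ht_i\le E_j/2$.

In every case, $\Sigma_j\ge E_j/2-8/m$ and $|z_j'-z_j|\le(4+5E_j)/(mh)$. Lemma 3.5 gives
$$\sum_{j\in J}\Big(\frac{E_j}2-\frac8m\Big)\le16dm\epsilon+16\eta h\sum_{j\in J}(4+5E_j).$$
Since $1/m\le\eta h$ and $m\epsilon\le2\eta h$, it follows that $\sum_{j\in J}E_j=O(\eta hd)$.

The positive excesses in regular districts therefore sum to $O(\eta hn)$. Together with (6), this gives $\sum_{\rm reg}|e_i|=O(\eta hn)$. Finally, $\nu_b=e_b/h-hq_j\tau_b$, so the claim follows from Lemma 3.6 and $h\le\eta$. ∎

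The third step shows that supply approximately meets demand.

**Lemma 3.8.** $\|f(q)-q\|=O(\gamma^{1/4})$.

*Proof.* Fix a regular district $j$, and let $\tau_j^*=(1-\gamma)q_j+\gamma f_j(q)\in[-1,1]$. For each of its buyers, define
$$\phi_b(\tau)=q_j\tau+H(\tau+2\mu_b)+3\gamma\,\big|\tau-\tau_j^*+(1-\gamma)\nu_b\big|.$$
With $w_b$ and $z$ held fixed, Lemma 3.4 says that her loss at $\tau$ is $\phi_b(\tau)-q_j\tau+\Psi(z)+O(\gamma^{5/2})$.

Let $I_b=[\tau_j^*-2|\nu_b|,\ \tau_j^*+2|\nu_b|]$. To the right of $I_b$, we have $\tau+2\mu_b\ge\tau_j^*-2q_j\ge-q_j-2\gamma$, and hence
$$\phi_b'(\tau)\ge q_j+(-q_j-2\gamma)+3\gamma=\gamma.$$
Symmetrically, $\phi_b'\le-\gamma$ to the left of $I_b$.

Let $R_j$ be the average, over the buyers of the district, of the distance from $\tau_b$ to $I_b$. Let $M_j=\min\{R_j,\gamma\}$. Consider the following proposal by all voters. In each regular district, every buyer moves a fraction $M_j/R_j$ of the way to $I_b$ (no buyer moves if $R_j=0$), and every seller takes $\tau'_s=z_j'$. Irregular districts are unchanged.

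Then $|z_j'-z_j|\le M_j$. Each $t_b'$ lies between $t_b$ and $1+h\tau_j^*$, and each seller in a regular district has $0\le t_s'\le5/4+h\gamma$. So this is a valid proposal.

Since $|\Lambda_b-\Lambda_b'|\le2|\tau_b'-\tau_b|$, equation (5) and the slope bound on $\phi_b$ give
$$w_b-w_b'\ge h^2\Big[(\gamma-8h)|\tau_b'-\tau_b|+q_j(\tau_b'-\tau_b)-O(\gamma^{5/2})\Big].$$
For the sellers, Jensen's inequality and (2) give
$$\sum_s(w_s-w_s')\ge h^2m\big[H(z_j)-H(z_j')\big]\ge h^2m\big[-q_j(z_j'-z_j)-M_j^2/2\big].$$
When we add these over the district, the terms containing $q_j$ cancel. Since $M_j\le\gamma$, the district contributes at least $h^2m[(\gamma/2-8h)M_j-O(\gamma^{5/2})]$ to the surplus $\sum_i(w_i-w_i')$.

Let $M=\frac1d\sum_{j\text{ regular}}M_j$. Lemma 3.5 gives
$$(\gamma/2-8h)M-O(\gamma^{5/2})\le16\eta^2+16\eta M.$$
Since $h\le\eta=\gamma^{3/2}$, we conclude that $M=O(\gamma^{3/2})$.

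In a regular district, $q_j$ is the projection of $z_j$ onto $[-1,1]$, so
$$\gamma|f_j(q)-q_j|=|\tau_j^*-q_j|\le|\tau_j^*-z_j|\le R_j+\frac2m\sum_b|\nu_b|.$$
The left side is at most $2\gamma$, so the bound remains true with $2M_j$ in place of $R_j$. Now average over the districts, using Lemma 3.7 and the fact that an $O(h)$ fraction are irregular. We obtain $\frac1d\sum_j|f_j(q)-q_j|=O(\sqrt\gamma)$. Every term is at most 2, so $\|f(q)-q\|^2=O(\sqrt\gamma)$. ∎

### 3.3 Counting Queries

*Proof of Theorem 3.1.* Fix $\gamma$ small enough that the estimates above hold, that Lemma 3.8 gives $\|f(q)-q\|\le r$, and that $3L\sqrt\gamma\le r/2$. This choice depends only on $L$. Then $m=O(1/\delta)$, so $n$ and $k$ are as claimed. Draw $f$ from the distribution of Lemma 3.2.

Consider a query at any $x\ge0$. For all $x'$ in a neighborhood of $x$, we have $\|q(x')-q(x)\|\le r/2$. By Lemma 3.4, the maxima defining the utilities at such $x'$ can be restricted to the ball of radius $r$ around $q(x)$. The values and supergradients of a concave function are determined locally. Hence the query can be answered by viewing $f$ on that one ball.

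The map $x\mapsto q(x)$ does not depend on $f$. By Lemma 3.8, it turns any $(1+\gamma^6\delta^2)$-core allocation into a point with $\|f(q)-q\|\le r$. The theorem follows from Lemma 3.2 with $c=\min\{c_0,\gamma^6\}$. ∎

## 4 Concave Utilities: Prices and a Better Approximation

Averaged quadratic voting gives the factor $4/3$ when $\delta=1$. We can improve this by adjusting personalized prices and computing each voter's demand at several incomes.

**Theorem 4.1.** For any continuous, non-negative, non-decreasing, concave utilities and any $\epsilon\in(0,1/10)$, a deterministic algorithm finds an allocation in the $\big(\frac{1+\sqrt2}2+O(\epsilon)\big)$-core. It uses $\mathrm{poly}(n,k,1/\epsilon)$ queries and real arithmetic operations.

*Proof.* We first show how to compute a voter's demand at positive prices, up to a factor $1+5\epsilon$ in utility. Rescale the coordinates so that her budget set is the unit simplex, and run the procedure of Section 2.2 with this voter alone. By Lemma 2.2, every affordable $y$ satisfies $p_i(x_t)\cdot y\le1+5\epsilon$ in some round $t$. The supergradient inequality then gives $U_i(y)\le(1+5\epsilon)U_i(x_t)$. So the iterate of highest utility is an approximate demand.

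**The algorithm.** Choose units so that $B=n$. Let $K=\lceil1/\epsilon\rceil$, $s=\sqrt2/K$, and $T=\lceil\epsilon^{-3}k\ln(2n)\rceil$. For each project $j$, run a copy of (1) whose coordinates are the $n$ voters. In round $t$, these copies supply prices $p_{ij}^t\ge\epsilon/n$ with $\sum_ip_{ij}^t=1$.

For $l=1,\dots,K$, let $y_i^{t,l}$ be an approximate demand of voter $i$ at prices $p_i^t$ and income $ls$. Put $Y_i^t=s\sum_ly_i^{t,l}$. Then
$$p_i^t\cdot Y_i^t\le s^2K(K+1)/2\le1+\epsilon.$$
In particular, $Y^t_{ij}\le G:=2n/\epsilon$. Give copy $j$ the gain vector $(Y_{ij}^t)_i$.

After $T$ rounds, let $x_j=\max_i\frac1T\sum_tY_{ij}^t$. Summing Lemma 2.2 over the projects gives
$$\sum_jx_j\le(1+4\epsilon)(1+\epsilon)n+\frac{kG\ln n}{\epsilon T}=(1+O(\epsilon))n.$$
Output $x$, scaled down to the budget if necessary. By concavity, this scaling loses at most a factor $1+O(\epsilon)$ in each utility.

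**The analysis.** Suppose $y$ costs at most $|S|$. The prices of each project sum to 1, so for some $i\in S$ the numbers $c_t=p_i^t\cdot y$ have average at most 1. Let $\lambda_{t,l}=\min\{1,ls/c_t\}$, with $\lambda_{t,l}=1$ if $c_t=0$. The bundle $\lambda_{t,l}\,y$ is affordable at income $ls$, so
$$U_i(y_i^{t,l})\ge\frac{\lambda_{t,l}\,U_i(y)}{1+5\epsilon}.$$

Give each pair $(t,l)$ mass $s/T$, for a total mass of $\sqrt2$. For $\theta\in(0,1]$, the pairs with $\lambda_{t,l}\ge\theta$ have mass at least
$$\frac1T\sum_t(\sqrt2-\theta c_t)\ge\sqrt2-\theta.$$
Keep the unit of mass with the largest values of $\lambda_{t,l}$, splitting one pair if necessary. This defines a convex combination of the bundles $y_i^{t,l}$, and $x$ dominates it coordinatewise. Monotonicity and concavity give
$$U_i(x)\ge\frac{U_i(y)}{1+5\epsilon}\int_0^1\min\{1,\sqrt2-\theta\}\,d\theta=\frac{2\sqrt2-2}{1+5\epsilon}\,U_i(y).$$
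Since $1/(2\sqrt2-2)=(1+\sqrt2)/2$, the theorem follows. ∎

## 5 Conclusion

When the elasticity of scale of concave utilities may fall short of one by $\delta$, polynomially many queries can approximate the core to within $1+\Theta(\delta^2)$ and no better. Proportional fairness can lose an amount linear in $\delta$. Quadratic voting, once its iterates are averaged, attains the optimal order.

We have not determined the exact threshold. The constant in Theorem 3.1 is very small, and Theorem 4.1 shows that $\alpha(\delta)$ is not optimal for general query algorithms at $\delta=1$. What is the best factor for unrestricted concave utilities? Can $4/3$ be beaten with one vote from each sampled voter? Does the quadratic threshold also hold, as a PPAD-hardness result, for explicitly given utilities?

## Appendix

## A A Hard Fixed Point Problem

We prove Lemma 3.2. The construction is a variant of those in [8, 13]. We give it in full because Section 3 needs every individual coordinate of $f$ to be Lipschitz in the normalized Euclidean norm.

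**The path.** By Hoeffding's inequality and a union bound, there are $N=2^{\Omega(d)}$ codewords $a_1,\dots,a_N\in\{-1,1\}^d$ with $|\langle a_u,a_v\rangle|\le1/32$ for $u\ne v$. Let $\ell=\lfloor N^{1/3}\rfloor$ and $v_0=1$. Let $v_1,\dots,v_\ell$ be a uniformly random sequence of distinct elements of $\{2,\dots,N\}$.

Let $\Gamma:[0,\ell]\to Q$ be the piecewise-linear curve with $\Gamma(i)=a_{v_i}$, extended as a constant beyond each end. It is 2-Lipschitz in $\|\cdot\|_\infty$, and hence in $\|\cdot\|$.

**Claim A.1.** For $0\le\sigma'\le\sigma\le\ell$ and $\lambda\in[0,1]$,
$$\|\Gamma(\sigma)-\lambda\Gamma(\sigma')-(1-\lambda)\Gamma(0)\|\ge\tfrac14\min\{1,\sigma-\sigma'\}.$$

*Proof.* Let $\theta=\min\{1,\sigma-\sigma'\}$. We are comparing two convex combinations of the codewords on the path. For an integer $i\ge0$, the weight that $\Gamma(\sigma)$ puts on positions greater than $i$ is $\sigma-i$, truncated to $[0,1]$. For the other combination, this weight is at most $\sigma'-i$, truncated in the same way.

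For $i=\lfloor\sigma'\rfloor$ and $i=\lfloor\sigma'\rfloor+1$, the two differences sum to at least $\theta$. One of them is therefore at least $\theta/2$, and the two weight vectors have $\ell_1$-distance at least $\theta$. They differ in at most five entries. The squared norm in the claim is thus at least $(1-\frac4{32})\theta^2/5\ge\theta^2/16$. ∎

**The map.** Let $\rho(\zeta)$ be the distance from $\zeta$ to the curve. When $\rho(\zeta)<4r$, define
$$K_\zeta(\sigma)=\max\{0,\ 5r-\|\zeta-\Gamma(\sigma)\|\},\qquad s(\zeta)=\frac{\int_0^\ell\sigma K_\zeta(\sigma)\,d\sigma}{\int_0^\ell K_\zeta(\sigma)\,d\sigma}.$$
By Claim A.1, the support of $K_\zeta$ in $[0,\ell]$ has diameter at most $40r$. Hence
$$\|\zeta-\Gamma(s(\zeta))\|\le85r.\tag{7}$$

The denominator is at least $r^2/8$, since $K_\zeta\ge r/2$ on an interval of length $r/4$. If $\|\zeta-\zeta'\|\le r$, then $K_\zeta$ and $K_{\zeta'}$ are supported in a common interval of length at most $48r$, and differ pointwise by at most $\|\zeta-\zeta'\|$. Measuring $\sigma$ from an endpoint of that interval shows that $s$ is locally Lipschitz with an absolute constant.

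Let $\psi(\rho)$ equal $1$ for $\rho\le r$ and $-1$ for $\rho\ge2r$. Let $\lambda(\rho)$ equal $1$ for $\rho\le2r$ and $0$ for $\rho\ge3r$. Interpolate both linearly. Define
$$f(\zeta)=\lambda(\rho)\,\Gamma\big(s(\zeta)+\psi(\rho)\big)+\big(1-\lambda(\rho)\big)\Gamma(0),\qquad\rho=\rho(\zeta),$$
where this means $f(\zeta)=\Gamma(0)$ whenever $\rho\ge3r$.

On each of the relatively open sets $\{\rho<4r\}$ and $\{\rho>3r\}$, the map $f$ is locally Lipschitz from $\|\cdot\|$ to $\|\cdot\|_\infty$ with an absolute constant $L$. Since $Q$ is convex, part 1 of Lemma 3.2 follows.

**Claim A.2.** If $\|f(\zeta)-\zeta\|\le r$, then $\|\zeta-a_{v_\ell}\|\le r$.

*Proof.* Suppose first that $f(\zeta)$ is not on the curve. Then $0<\lambda(\rho)<1$, so $\psi(\rho)=-1$, and $s=s(\zeta)>1$. Claim A.1 gives $\|\Gamma(s)-f(\zeta)\|\ge1/4$. But (7) bounds this distance by $86r<1/4$, a contradiction.

So $f(\zeta)$ is on the curve, which implies $\rho\le r$ and $f(\zeta)=\Gamma(s+1)$. By (7), $\|\Gamma(s+1)-\Gamma(s)\|\le86r$. Claim A.1 now forces $s+1>\ell$, so $f(\zeta)=a_{v_\ell}$. ∎

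**The lower bound.** A *probe* at $v\in\{1,\dots,N\}$ reveals whether $v$ is on the path. If $v=v_i$, it also reveals $v_0,\dots,v_{\min\{i+2,\ell\}}$.

For $q\in Q$, let $A(q)=\{v:\langle q,a_v\rangle\ge1/4\}$. Its size $M$ satisfies
$$M/4\le\Big\|\sum_{v\in A(q)}a_v\Big\|\le\sqrt{M+M^2/32},$$
so $M\le32$. Suppose $\Gamma(\sigma)$ is within $6r$ of $q$ for some $\sigma\in[0,\ell]$, and let $i$ be an integer nearest to $\sigma$. Then $\langle q,a_{v_i}\rangle\ge\frac12-\frac1{64}-6r$, so $v_i\in A(q)$.

Probing all of $A(q)$ therefore reveals every part of the curve within $6r$ of $q$, together with the part needed to evaluate $\Gamma(s+\psi)$. This determines $f$ on the ball of radius $r$ around $q$. By Claim A.2, any solution $\zeta$ has $v_\ell\in A(\zeta)$. So an algorithm that succeeds after viewing $T$ balls can probe $v_\ell$ within $32(T+1)$ probes.

Consider any strategy with at most $\ell/4$ probes. Call a probe *lucky* if it hits a path vertex that has not yet been revealed. Until the first lucky probe, the revealed vertices form a prefix of the path. This prefix grows by at most two per probe, so it does not contain $v_\ell$.

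Given such a history, the rest of the path is a uniformly random sequence of distinct vertices that have been neither revealed nor probed. The next probe is therefore lucky with probability at most $\ell/(N-\ell)$. Hence $v_\ell$ is probed with probability $O(\ell^2/N)=O(N^{-1/3})$. Since $N=2^{\Omega(d)}$, part 2 of Lemma 3.2 holds for a sufficiently small absolute constant $c_0$. ∎
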